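# Limits of Permutation Testing for Monotone Trend of Growing Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Mann–Kendall statistic of order $M$ compares all pairs among $n$ observations that are at most $M$ steps apart. Romano and Tirlea showed that, under summable mixing, studentizing it gives an asymptotically valid permutation test when $M$ is fixed and when $M=n-1$. We show that these two results cannot be joined. If $M\to\infty$, however slowly, and $M=o(n^{2/3})$, there is a stationary sequence with summable $\beta$-mixing coefficients and no local trend of any order for which no studentization makes the statistic asymptotically standard normal. For nondegenerate sequences without ties, we determine exactly which orders admit a studentization, both under summability and under $\beta(k)\le Bk^{-a}$ with $a>1$. In the latter case, all orders do so if and only if $a>2$, and the first to fail is $M\asymp n^{1/3}$. A single rank-based studentization works in all of these cases in which one exists. We also bound the power of every test that is uniformly valid under a polynomial mixing rate.

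## 1 Introduction

Rank tests for trend are routinely applied to serially dependent data. The test of Mann (1945) is exact for i.i.d. observations, but dependence changes the variance of its statistic. Romano and Tirlea (2024) corrected for this by permuting a studentized statistic. For a stationary sequence, they also introduced the hypothesis of no local trend of order $M$,

$$
H_{0,M}:\ \Lambda_M=0,\qquad \Lambda_M=\sum_{k=1}^M\theta_k,\qquad \theta_k=\mathbb P(X_0<X_k)-\mathbb P(X_0>X_k).
$$

Their Theorem 4.2 treats fixed $M$ under summable $\alpha$-mixing, and their Theorem 3.4 treats the global statistic, $M=n-1$, under summable $\beta$-mixing. They define the local statistic for growing $M$ as well, and find its permutation limit when $M=o(n^{1/7})$, but do not treat its sampling distribution under dependence. Since summability suffices at both ends, one might expect it to suffice in between.

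It does not. For nondegenerate sequences without ties, we prove the following.

* Under $\sum_k\beta(k)<\infty$, a studentization with a standard normal limit exists if and only if $\min(M,n^2/M^3)$ is bounded.
* Under $\beta(k)\le Bk^{-a}$ with $a>1$, one exists if and only if
$$
L\min(L,M)=o\big(\sqrt{nM+M^3}\big),\qquad L=n^{1/(1+a)}.
$$

When the condition fails, a single process, satisfying $H_{0,M}$ for every $M$, defeats all studentizations at once. The cause is a rare monotone run. Under the polynomial rate, a sample of size $n$ can contain a run of length about $L$, which moves the statistic by about $L\min(L,M)$. At both ends of the range of $M$ this is small compared with the i.i.d. standard deviation, but in the middle it need not be.

Studentized permutation tests were developed by, among others, Janssen (1997) and Chung and Romano (2013). For i.i.d. data, our statistic is an affine function of the number of generalized descents of a random permutation. Its asymptotic normality for growing $M$ is due to Bóna (2008) and Pike (2011), and we claim nothing new about that limit. Alhakim (2026) studies local trend statistics with a fixed window under independence, and Hsing and Wu (2004) study U-statistics of stationary sequences with a fixed sequence of lag weights. Jirak and Wu (2026) give lower bounds, over all data-based denominators, on the error of normal approximation for studentized sums. In our examples the normal limit itself fails.

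Moving a parameter by an event that is seldom observed is the idea of Bahadur and Savage (1956). Superposed scales and rare long excursions are familiar from counterexamples to the central limit theorem under mixing; see Herrndorf (1983) and Doukhan, Massart and Rio (1994). Our examples have summable coefficients, so that theorem applies to every fixed bounded function of finitely many observations.

Section 2 defines the statistic and gives the basic example. Section 3 characterizes the orders that can be studentized, and Section 4 treats level and power. The longer proofs are in the supplement. We first fix our notion of weak dependence.

**Definition 1.1.** All sequences $(X_i)_{i\in\mathbb Z}$ are strictly stationary, with a continuous marginal distribution and $\mathbb P(X_i=X_j)=0$ for $i\ne j$. For $k\ge1$, $\beta(k)$ is the total variation distance between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge k}$ and the product of their laws. We set $\beta(0)=1$. Let $\mathcal S$ be the class of laws with $\sum_k\beta(k)<\infty$. For $a>1$ and $B>0$, let $\mathcal P(a,B)$ be the class with $\beta(k)\le Bk^{-a}$ for all $k\ge1$. A sequence is *finitely dependent* if $\beta(k)=0$ for some $k$.

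**Remark 1.1.** We use two standard consequences of the definition. If $N$ intervals are at mutual distances at least $g$, the joint law of the corresponding blocks of observations is within total variation distance $(N-1)\beta(g)$ of the product law. Functions of two such blocks, bounded by $c_1$ and $c_2$, have covariance at most $2c_1c_2\beta(g)$ in absolute value; the same holds for inner products of vector-valued functions. Since $2\alpha(k)\le\beta(k)$ (Bradley, 2005), our counterexamples satisfy the mixing assumptions of both theorems of Romano and Tirlea. ∎

## 2 Defining trend statistics of growing order

**Definition 2.1.** For $1\le M=M_n\le n-1$, let

$$
S_n=\sum_{\substack{1\le i<j\le n\\ j-i\le M}}\operatorname{sgn}(X_j-X_i),\qquad s_n^2=nM+M^3 .
$$

This is the sum $\sum_iY_i$ used in the proof of Theorem 4.2 of Romano and Tirlea (2024). Their definition of the local statistic omits the pairs among the last $M$ observations. We keep these pairs, so that $M=n-1$ gives the classical statistic.

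For rank statistics we may assume that the $X_i$ are uniform on $[0,1]$. Put $V_i=2X_i-1$ and $h(x,y)=\operatorname{sgn}(y-x)-2(y-x)$. Then $|h|\le1$, $h$ integrates to zero in each variable, and $\mathbb Eh(X_0,X_k)=\theta_k$. In particular $|\theta_k|\le2\beta(k)$. We have

$$
S_n=A_n+D_n,\qquad A_n=\sum_{i=1}^nw_iV_i,\qquad D_n=\sum_{\substack{1\le i<j\le n\\ j-i\le M}}h(X_i,X_j),
\tag{2.1}
$$

where $w_i=\min(i-1,M)-\min(n-i,M)$. These weights vanish for $M<i\le n-M$. They satisfy $|w_i|\le M$, and $|w_i|\ge M/2$ for $i\le\lceil M/4\rceil$. Thus $W^2=\sum_iw_i^2$ lies in $[M^3/16,\,2M^3]$. For i.i.d. data,

$$
\operatorname{Var}S_n=\tfrac13\big(W^2+nM-M(M+1)/2\big)\in[s_n^2/48,\ s_n^2].
\tag{2.2}
$$

**Definition 2.2.** A sequence of laws $P_n$ is *nondegenerate* if no subsequence of $(S_n-n\Lambda_M(P_n))/s_n$ tends to zero in $P_n$-probability. A law $P$ is nondegenerate if the constant sequence is.

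For a law in $\mathcal S$, with $M$ fixed or $M=n-1$, this is the usual assumption that the limiting variance is positive. All our lower bounds come from the following construction.

**Example 2.1 (Rare monotone runs).** Let $X$ have uniform marginals. Let $m\ge2$ be an integer, let $0\le\pi\le1/(2m)$, and let $\kappa$ be a random variable in $[-1,1]$. All the randomness introduced next is independent of $X$.

Mark each integer independently with probability $\pi$. Give each mark $u$ an independent uniform variable $U_u$ and an independent copy $\kappa_u$ of $\kappa$. A time $t$ belongs to the *run* of $u$ if $u$ is the latest mark in $(t-m,t]$. At each such time, independently with probability $|\kappa_u|^{1/2}$, overwrite $X_t$ by

$$
U_u+\operatorname{sgn}(\kappa_u)\frac{t-u}{4m}\pmod 1 .
$$

Call the result $\tilde X$. It is stationary, with uniform marginals and no ties.

At two overwritten times of one run, $k$ steps apart, $h$ equals $\operatorname{sgn}(\kappa_u)(1-k/(2m))$, whether or not the run wraps around. These pairs in a complete run therefore contribute $\kappa_u\Psi$ to $D_n$ on average, where

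$$
\Psi=\sum_{k\le M}(m-k)_+\Big(1-\frac k{2m}\Big)\ \ge\ \frac{m(m\wedge M)}8 .
\tag{2.3}
$$

**Lemma 2.1.** *In Example 2.1, the following hold.*

(i) $\beta_{\tilde X}(k)\le\beta_X(k)+2\pi m\,I\{k<m\}$.

(ii) *The first $n$ coordinates of $X$ and $\tilde X$ differ with probability at most $\pi(n+m)$.*

(iii) $\theta_k(\tilde X)=\nu_k\theta_k(X)+r_k\,\mathbb E\kappa$, *where $\nu_k$ and $r_k$ are continuous in $\pi$, $1-2\pi m\le\nu_k\le1$, and $\sum_{k\le M}r_k\ge\pi\Psi/2$.*

*Proof.* Let $R_t$ record whether $t$ is overwritten, and by what value. Since $R$ is independent of $X$, we have $\beta_{\tilde X}\le\beta_X+\beta_R$. Clearly $\beta_R(k)=0$ for $k\ge m$. Erasing the marks at times $u\le0$ makes $(R_t)_{t\ge1}$ independent of the past, and changes it with probability at most $\pi m$. Hence $\beta_R(1)\le2\pi m$, which gives (i). Part (ii) is a union bound.

For (iii), condition on the marks, the $\kappa_u$, and the set of overwritten times. Then $\tilde X_0$ and $\tilde X_k$ are independent and uniform, unless neither is overwritten or both are overwritten in the same run. Let $\nu_k$ be the probability of the first case. The second contributes $r_k\mathbb E\kappa$, where

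$$
r_k=\Big(1-\frac k{2m}\Big)\sum_{j=0}^{m-1-k}\pi(1-\pi)^{j+k}.
$$

It remains to use $(1-\pi)^m\ge1/2$. ∎

Runs appear in the sample when $\pi\asymp1/n$. Part (i) then allows $m\asymp n^{1/(1+a)}$ within $\mathcal P(a,B)$. Comparing (2.3) with $s_n$ leads to the index

$$
\rho_n(a)=\frac{L(L\wedge M)}{s_n},\qquad L=n^{1/(1+a)},\qquad a\ge1 .
$$

Note that $\rho_n(1)^2\asymp\min(M,n^2/M^3)$. Also $\rho_n(a)\le(L^3/n)^{1/2}$, which tends to zero for every choice of orders when $a>2$.

## 3 Studentizing the local Mann–Kendall statistic

### 3.1 The studentization factor

We estimate the scales of the two terms in (2.1) separately. Let $K=\lceil\log n\rceil$, let $\hat F_n$ be the empirical distribution function, and put

$$
\hat V_i=2\hat F_n(X_i)-1,\qquad \hat v=\frac1n\sum_{\substack{1\le i,j\le n\\|i-j|\le K}}\hat V_i\hat V_j .
$$

Up to a constant, this is the estimator of Romano and Tirlea for the global statistic. Next, let $b=\lfloor n/K\rfloor$, and for $1\le r\le K$ let $J_r$ be the batch of integers in $((r-1)b,rb]$. Writing $\oplus$ for cyclic addition within a batch, put

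$$
Z_r=\sum_{i\in J_r}\sum_{k=1}^M\operatorname{sgn}(X_{i\oplus k}-X_i).
$$

The cyclic form makes the linear terms cancel exactly. With $\bar Z$ the average of the $Z_r$, define

$$
\hat\tau_n^2=1+W^2\max(\hat v,0)+I\{M\le K\sqrt n\}\sum_{r=1}^K(Z_r-\bar Z)^2 .
$$

This is a rank statistic, and it does not involve the mixing rate.

**Lemma 3.1.** *Assume one of the following:*

(A) $P_n=P\in\mathcal S$ *and* $\rho_n(1)=O(1)$;

(B) $P_n\in\mathcal P(a,B)$ *and* $\rho_n(a)\to0$.

*Then every subsequence has a further subsequence along which, for some $\omega_n\ge s_n$ and $\zeta\in[0,1]$,*

$$
\frac{S_n-n\Lambda_M}{\omega_n}\overset d\to N(0,\zeta^2),\qquad \frac{\hat\tau_n}{\omega_n}\overset p\to\zeta ,
$$

*and either $\zeta=1$ or $\omega_n=s_n$.*

### 3.2 The orders that admit a studentization

We can now state the main results. Both hold for an arbitrary sequence of orders $M=M_n$.

**Theorem 3.1 (Summable coefficients).**

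(i) *If $\min(M,n^2/M^3)$ is bounded, then for every nondegenerate $P\in\mathcal S$,*

$$
\frac{S_n-n\Lambda_M}{\hat\tau_n}\overset d\to N(0,1).
\tag{3.1}
$$

(ii) *Otherwise, there is a nondegenerate $P\in\mathcal S$, with $\theta_k=0$ for all $k$, under which $S_n/s_n\to+\infty$ in probability along a subsequence.*

**Theorem 3.2 (Polynomial rates).** *Let $a>1$ and $B>0$.*

(i) *If $\rho_n(a)\to0$, then (3.1) holds along every nondegenerate sequence $P_n\in\mathcal P(a,B)$.*

(ii) *Otherwise, there is a nondegenerate $P\in\mathcal P(a,B)$, with $\theta_k=0$ for all $k$, such that*

$$
\limsup_{n\to\infty}P(S_n>0)>1/2 .
$$

*If $\rho_n(a)$ is unbounded, $P$ can be chosen so that $S_n/s_n\to+\infty$ in probability along a subsequence.*

In each theorem, (i) follows from Lemma 3.1, since nondegeneracy excludes $\zeta=0$. The counterexamples are constructed in Section S.3.

**Remark 3.1.** A positive denominator does not change the sign of $S_n$. Under the laws in (ii), therefore, there is no statistic $\tau_n>0$ for which $S_n/\tau_n$ is asymptotically standard normal, even one that uses knowledge of $P$.

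Permuting does not help. Reversing time changes the sign of $S_n$, so at most half of the permutations make $S_n$ positive. The one-sided permutation $p$-value $\hat p_n$ of $S_n/\tau_n$ is thus at most $1/2$ whenever $S_n>0$. Hence $\limsup P(\hat p_n\le1/2)>1/2$, and $\hat p_n$ is not an asymptotically valid $p$-value. Section 4 treats arbitrary tests at arbitrary levels. ∎

**Corollary 3.1.** *Let $M\asymp n^\gamma$ with $0\le\gamma\le1$. Some positive statistic in place of $\hat\tau_n$ makes (3.1) hold for every nondegenerate $P\in\mathcal P(a,B)$ if and only if $\gamma$ lies outside the range*

$$
\frac{a-1}{a+1}\ \le\ \gamma\ \le\ \min\Big\{\frac{3-a}{a+1},\ \frac4{3(a+1)}\Big\}.
\tag{3.2}
$$

*Proof.* With $l=1/(1+a)$, we have $\rho_n(a)\asymp n^e$ for

$$
e=l+\min(l,\gamma)-\max\{(1+\gamma)/2,\ 3\gamma/2\}.
$$

The inequality $e\ge0$ is equivalent to (3.2). ∎

**Remark 3.2.** The range (3.2) is empty for $a>2$ and is the single point $1/3$ for $a=2$. It is $[1/5,8/15]$ for $a=3/2$, and increases to $(0,2/3)$ as $a\downarrow1$. ∎

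## 4 Tests of local trend

Fix $0<\alpha<1/2$ and $0<\eta\le1/7$. Let $\phi_n$ be the randomized level $\alpha$ permutation test that rejects for large values of $S_n/\max(\hat\tau_n,\eta s_n)$. The floor $\eta s_n$ removes the need for nondegeneracy. For any test $\phi$ based on $n$ observations, write

$$
\operatorname{size}(\phi)=\sup\{\mathbb E_P\phi:\ P\in\mathcal P(a,B),\ \Lambda_M(P)=0\}.
$$

**Theorem 4.1.** *The test $\phi_n$ has exact level $\alpha$ for i.i.d. data. If $\rho_n(a)\to0$, then $\operatorname{size}(\phi_n)\to\alpha$. If, in addition, $Q_n\in\mathcal P(a,B)$ satisfy $n\Lambda_M/s_n\to t$ and $(S_n-n\Lambda_M)/s_n\overset d\to N(0,\sigma^2)$ with $\sigma\ge\eta$, then*

$$
\mathbb E_{Q_n}\phi_n\to1-\Phi(z_{1-\alpha}-t/\sigma),
\tag{4.1}
$$

*where $\Phi$ is the standard normal distribution function and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.*

*Proof.* Exactness holds for every permutation test. Since the test statistic depends only on ranks, its permutation distribution is its law under i.i.d. sampling. Lemma 3.1 applies to i.i.d. data at all orders, by taking $a=3$. For such data $\mathbb ES_n^4\le Cs_n^4$, by (2.1) and (S.1) below. By (2.2), each subsequential limit of $S_n/s_n$ is then normal with variance at least $1/48>\eta^2$. The floor is therefore asymptotically inactive, and the critical value tends to $z_{1-\alpha}>0$.

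Along any null sequence, Lemma 3.1 shows that the subsequential limits of the test statistic are centered normal with standard deviation $\zeta/\max(\zeta,\eta)\le1$. This proves the claim on size. Under $Q_n$, the lemma gives $\hat\tau_n/s_n\to\sigma$ in probability, and (4.1) follows. ∎

Formula (4.1) is the power obtained when $\sigma$ is known. The next result limits the power of all uniformly valid tests, whether or not they use ranks or permutations. It holds at each alternative in $\mathcal P(a,B/2)$, and not only at a least favorable one.

**Theorem 4.2.** *There are constants $C$ and $n_0$, depending only on $a>1$ and $B$, with the following property. Let $n>M\ge n_0$, and let $Q\in\mathcal P(a,B/2)$ have $t=n\Lambda_M(Q)/s_n>0$. Then every test $\phi$ satisfies*

$$
\mathbb E_Q\phi\le\operatorname{size}(\phi)+C\Big(\frac t{\rho_n(a)}\Big)^{1+1/a}+\frac C{\sqrt n}.
$$

*Proof.* Write $\rho=\rho_n(a)$ and $c=2^{-a-7}B$. If $t>c\rho$, the bound is trivial for large $C$. Otherwise, put

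$$
x=(c\rho/t)^{1/a}\ge1,\qquad m=\lceil xL\rceil,\qquad \pi_0=\tfrac B4m^{-1-a}.
$$

Transform $Q$ to uniform marginals, apply Example 2.1 with $\kappa=-1$ and $\pi\le\pi_0$, and transform back. By Lemma 2.1(i), the resulting law $P_\pi$ is in $\mathcal P(a,B)$.

The sum $\sum_k|\theta_k(Q)|$ is bounded in terms of $a$ and $B$. For large $n_0$, Lemma 2.1(iii) and (2.3) therefore give

$$
n\Lambda_M(P_{\pi_0})\le ts_n-\frac{n\pi_0m(m\wedge M)}{32}\le ts_n-cx^{-a}\rho s_n=0 .
$$

By continuity, $\Lambda_M(P_\pi)=0$ for some $\pi\le\pi_0$. By Lemma 2.1(ii),

$$
\mathbb E_Q\phi-\mathbb E_{P_\pi}\phi\le\pi_0(n+m)\le\tfrac B4\big(x^{-1-a}+L^{-a}\big).
$$

Since $L^{-a}\le n^{-1/2}$, the result follows. ∎

**Example 4.1 (One-dependent alternatives).** Restrict to a subsequence on which $\rho_n(a)$ is bounded away from zero. Then $M\to\infty$ and $s_n=o(n)$. Given $t>0$, apply Example 2.1 to an i.i.d. sequence with $m=2$ and $\kappa=1$, choosing $\pi\to0$ so that $n\Lambda_M=ts_n$. These alternatives are one-dependent, and eventually lie in $\mathcal P(a,B/2)\cap\mathcal P(3,B)$.

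By Lemmas 3.1, S.2 and S.3, the subsequential limits of $(S_n-n\Lambda_M)/s_n$ are $N(0,\sigma^2)$, with $\sigma$ between two positive absolute constants. For small $t$, the power (4.1) thus exceeds $\alpha$ by a multiple of $t$. By Theorem 4.2, a test of asymptotic size at most $\alpha$ has limiting power at most $\alpha+O(t^{1+1/a})$. Hence no such test attains (4.1) for small $t$.

If $\rho_n(a)\to\infty$, we may let $t\to\infty$ with $t=o(\rho_n(a))$. The mean of $S_n$ is then an unbounded number of standard deviations from zero. Nevertheless, every test of asymptotic size at most $\alpha$ has limiting power at most $\alpha$. ∎

## 5 Conclusions

The local and global Mann–Kendall tests are valid under summable mixing, but the orders between them require more. Under summability alone, the order must stay bounded or be at least a multiple of $n^{2/3}$. Among polynomial rates, the gap closes exactly when the exponent exceeds 2. Inside the gap the sign of the statistic can be biased under the null, which no variance estimator can correct.

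The counterexamples of Section 3 are fixed processes, whereas the power bound of Section 4 concerns tests that are valid uniformly over a class. The positive results assume absolute regularity, and we have not extended them to strong mixing. The factor $\hat\tau_n$ was designed to show that the boundary is attained, and we have not studied its finite-sample behavior.

## Supplement: Proofs

All marginals are uniform. Constants $C$ depend only on an upper bound for $\sum_k\beta(k)$, or on $(a,B)$ when that class is assumed. A *dyadic* integer is one of $1,2,4,\dots$

### S.1 Moment bounds

For i.i.d. data and $|c_{ij}|\le1$, Burkholder's inequality, applied in $j$ and then conditionally in $i$, gives

$$
\Big\|\sum_{i<j}c_{ij}h(X_i,X_j)\Big\|_4^2\le C\,\#\{(i,j):c_{ij}\ne0\}.
\tag{S.1}
$$

For dependent data we use the isolated-index argument of Yoshihara (1976).

**Lemma S.1.** *Let $X'$ be an independent copy of $X$. Let $G^*=\sum_{i\in I,j\in J}c_{ij}h(X_i,X'_j)$, where $I$ and $J$ are intervals of at most $m$ points and the $c_{ij}$ are vectors of Euclidean norm at most one. Then $\mathbb EG^*=0$ and $\mathbb E|G^*|^2\le Cm^2$. For real coefficients,*

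$$
\mathbb E|G^*|^4\le Cm^4\Big(\sum_{g=0}^m(g+1)\beta(g)\Big)^2 .
$$

*Proof.* The mean vanishes because $h$ integrates to zero. For a tuple $\mathbf i$ of $r\in\{2,4\}$ indices, let $g(\mathbf i)$ be the larger of the first and last spacings after sorting. Let $\mu$ be the law of $X_{\mathbf i}$. If $g(\mathbf i)\ge1$, obtain $\tilde\mu$ by replacing the corresponding extreme coordinate by an independent uniform variable. Otherwise put $\tilde\mu=0$. In both cases, $\mu-\tilde\mu$ has total variation norm at most $2\beta(g(\mathbf i))$. Define $\nu$ and $\tilde\nu$ in the same way for a tuple $\mathbf j$.

The function $\prod_{t\le r}h(x_t,y_t)$ integrates to zero against $\tilde\mu$ for each $y$, and against $\tilde\nu$ for each $x$. Its integral against $\mu\otimes\nu$ therefore equals its integral against $(\mu-\tilde\mu)\otimes(\nu-\tilde\nu)$. This is at most $4\beta(g(\mathbf i))\beta(g(\mathbf j))$ in absolute value.

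Finally, $\sum_{\mathbf i}\beta(g(\mathbf i))$ is at most $Cm$ when $r=2$. When $r=4$ it is at most $Cm^2\sum_{g\le m}(g+1)\beta(g)$, as one sees by choosing the two middle indices first. ∎

Define

$$
\Delta(m)=\sum_{\ell\le m\text{ dyadic}}\Big(\ell^3\sum_{r\ge1}\beta(r\ell)\Big)^{1/2}.
$$

On $\mathcal S$ we have $\Delta(m)=o(m)$, because $\ell\sum_r\beta(r\ell)\le2\sum_{k>\ell/2}\beta(k)$. On $\mathcal P(a,B)$ with $a<3$, we have $\Delta(m)\le Cm^{(3-a)/2}$. For a finitely dependent sequence, $\Delta$ is bounded.

**Lemma S.2.** *Let $I$ be a finite union of disjoint intervals, each with at least $m$ points. Let $G=\sum_{i\in I}\sum_{k=1}^mc_{ik}h(X_i,X_{i+k})$, where the $c_{ik}$ are vectors of norm at most one.*

(i) $\|G-\mathbb EG\|_2\le C|I|^{1/2}\big(m^{1/2}+\Delta(m)\big)$.

(ii) *If $q$ is dyadic and $c_{ik}=0$ for $k<2q$, then for $x>0$,*

$$
\mathbb P(|G|>x)\le C|I|\big(\beta(q)/q+m/x^2\big).
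$$

*Proof.* The terms with $k=1$ have total variance at most $C|I|$. For dyadic $\ell\le m$, let the *piece* $G_{\ell,u}$ collect the terms with $2\ell\le k<4\ell$ and $u\ell<i\le(u+1)\ell$. There are at most $3|I|/\ell$ nonzero pieces at level $\ell$, each bounded by $2\ell^2$. A piece pairs the interval $(u\ell,(u+1)\ell]$ with the interval $((u+2)\ell,(u+5)\ell]$. Its law is therefore within $\beta(\ell)$ of that of a decoupled sum as in Lemma S.1.

It follows that $\mathbb E|G_{\ell,u}|^2\le C(\ell^2+\ell^4\beta(\ell))$. Pieces whose indices differ by $5+r$, with $r\ge1$, have covariance at most $8\ell^4\beta(r\ell)$. The sum at level $\ell$ thus has variance at most $C|I|(\ell+\ell^3\sum_r\beta(r\ell))$. Adding the standard deviations proves (i).

For (ii), fix $\ell\ge q$ and a residue of $u$ modulo 6. All the intervals involved are at mutual distances greater than $\ell$. They may be made independent at a total variation cost of $C|I|\beta(\ell)/\ell$. The pieces are then independent and centered, with total variance at most $C|I|\ell$. Apply Chebyshev's inequality at $x_\ell=cx(\ell/m)^{1/4}$, where the absolute constant $c$ is such that $6\sum_\ell x_\ell\le x$. Summing over levels and residues proves (ii). ∎

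### S.2 Proof of Lemma 3.1

Under (B) we may assume $a<3$, since otherwise we can replace $a$ by $5/2$. We pass to subsequences freely, so that bounded numerical ratios converge and one of the following holds:

* **Case I:** $M>K\sqrt n$.
* **Case II:** (B) holds, $M\le K\sqrt n$, and $M/L\to\infty$.
* **Case III:** (B) holds and $M=O(L)$, or (A) holds and $M$ is constant.

Under (A), Case I entails $M\ge cn^{2/3}$ for some $c>0$.

In each case we shall define $\sigma_n\ge0$ and take $\omega_n=\max(\sigma_n,s_n)$ and $\zeta=\lim\sigma_n/\omega_n$. Along a further subsequence, either $\zeta=1$ or $\omega_n=s_n$.

**Step 1: The linear term.** Let $v=\sum_{k\in\mathbb Z}\operatorname{Cov}(V_0,V_k)\in[0,C]$. We have $\operatorname{Var}\hat F_n(x)\le C/n$, so a grid of $\lceil n^{1/3}\rceil$ points gives $\sup_x|\hat F_n(x)-x|=O_p(n^{-1/3})$. Each sample autocovariance of the $V_i$ at a lag up to $K$ has variance at most $CK/n$. Consequently

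$$
\hat v-v=O_p\Big(Kn^{-1/3}+K^{3/2}n^{-1/2}+\sum_{k>K}\beta(k)\Big)=o_p(1).
$$

Always $\operatorname{Var}A_n\le CM^3$. Suppose now that $M\to\infty$. Since $|w_{i+1}-w_i|\le2$, we have $\sum_iw_iw_{i+k}=W^2+O(M^2(k\wedge M))$. Hence $\operatorname{Var}A_n=W^2v+o(M^3)$.

Divide the integers into blocks of length $\lceil\epsilon\sqrt M\rceil$, separated by gaps of length $\lceil\epsilon^2\sqrt M\rceil$. Only $O(\sqrt M/\epsilon)$ blocks meet the support of $w$. Since $k\beta(k)\to0$, uniformly under (B), we can let $\epsilon\to0$ so slowly that the gap length diverges and these blocks are within $o(1)$ of independence.

The gaps, and the covariances between blocks, contribute $o(M^3)$ to the variance. Each block sum is bounded by $o(M^{3/2})$. Lindeberg's theorem now gives

$$
A_n/M^{3/2}\overset d\to N\big(0,\lim W^2v/M^3\big).
$$

**Step 2: Short lags.** In Cases I and II there is a dyadic $q=q_n$ such that

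$$
q=o(M),\qquad \frac{n\beta(q)}q\to0,\qquad \sqrt n\,\Delta(2q)+n\sum_{k\ge q}\beta(k)=o(s_n).
\tag{S.2}
$$

Under (A), take $q\asymp\sqrt n$ and use $n=O(s_n)$. Under (B), we have $L^2=o(s_n)$, and we let $q/L\to\infty$ slowly. The last expression in (S.2) is then $O(q^2)$, because $n\le q^{1+a}$.

Call a lag *long* if it is at least $2q$. By Lemma S.2(i), the centered contribution of the other lags is $o_p(s_n)$, for any coefficients of norm at most one. The mean contribution of the long lags is $o(s_n)$.

In Case I, Lemma S.2(ii) shows that the long lags contribute $O_p(\sqrt{nM})=o_p(s_n)$. Also $\mathbb ED_n=n\Lambda_M+O(M)$. Hence $S_n-n\Lambda_M=A_n+o_p(s_n)$, and Step 1 completes this case with $\sigma_n^2=W^2v$.

**Step 3: Edges and blocks.** In the remaining cases, put $y_i=\sum_{k=1}^Mh(X_i,X_{i+k})-\Lambda_M$. We claim that

$$
D_n-n\Lambda_M-\sum_{i=1}^ny_i=o_p(s_n),\qquad
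\sum_{r=1}^K\Big(Z_r-b\Lambda_M-\sum_{i\in J_r}y_i\Big)^2=o_p(s_n^2).
\tag{S.3}
$$

Each difference consists of at most two sums of values of $h$. One is over the pairs that straddle the right endpoint, and the other is over the pairs that wrap around a batch. For constant $M$ these sums are bounded, and the claim follows.

Under (B), each sum has $L^2$ norm at most $C(M+M^{2-a/2})$. For straddling pairs this follows from Lemma S.2(i), the mean being $O(M)$. For wrapped pairs it follows from Lemma S.1, since the two ends of a batch are at distance at least $M$. For $0\le\delta\le1$ we have $s_n\ge n^{\delta/2}M^{3/2-\delta}$. Taking $\delta=1/2$ and $\delta=(a-1)/2$ shows that these norms are $O(n^{-c}s_n)$ for some $c>0$. This proves (S.3).

We shall choose integers $g$ and $p$ with $M\le g=o(p)$ and $Kp=o(n)$. Divide each batch into cells of length $p+2g$, and set aside the first cell, the last cell and the remainder. In each of the $N$ other cells, call the first $p$ indices a *big block*. All other indices in $[1,n]$ are *discarded*.

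There are $o(n)$ discarded indices, and they form intervals of length at least $2g$. The observations that enter the $y_i$ of different big blocks are at distance at least $g$ from one another. They are also at distance at least $g$ from the first and last $M$ observations.

In Steps 4 and 5 we attach a variable to each big block. Write $\Xi_r$ for the sum of these variables in batch $r$. We show that the $KN$ variables are within total variation distance $o(1)$ of i.i.d. copies of a centered variable $\xi$. With $\sigma_n^2=W^2v+KN\,\mathbb E\xi^2$, we also show that

$$
KN\,\mathbb E\xi^4=o(\omega_n^4),
\tag{S.4}
$$

$$
\sum_{i=1}^ny_i-\sum_r\Xi_r=o_p(\omega_n),\qquad \sum_r\Big(\sum_{i\in J_r}y_i-\Xi_r\Big)^2=o_p(\omega_n^2).
\tag{S.5}
$$

**Step 4: Case II.** Take $g=M$ and $p=KM$. Attach to a big block the sum of $h(X_i,X_{i+k})$ over its indices $i$ and the long lags $k\le M$.

Step 2, together with Lemma S.2(ii) applied to the discarded indices, gives (S.5). For the second assertion there, use the $r$th coordinate vector of $\mathbb R^K$ as the coefficient when $i\in J_r$. Since $n\beta(M)/M\to0$, the block variables and $A_n$ are within $o(1)$ of mutual independence.

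Split one block variable into pieces as in Lemma S.2. On an enlarged probability space, couple each piece at level $\ell$ to a variable with its decoupled law, with disagreement probability at most $\beta(\ell)$. Let $\xi$ be the sum of these variables. Then $\mathbb E\xi=0$, and $\xi$ differs from the block variable with probability at most $Cp\beta(q)/q$. The total cost over all big blocks is $O(n\beta(q)/q)=o(1)$.

Since $L^4=o(s_n^2)$ and $s_n^2\le2K^3n^{3/2}$, this case occurs only if $a\ge5/3$. Lemma S.1 then bounds the $L^4$ norm of a decoupled piece by $C\ell^{7/6}$. Minkowski's inequality gives $\|\xi\|_4\le CpM^{1/6}$. Therefore

$$
\frac{KN\,\mathbb E\xi^4}{s_n^4}\le\frac{Cnp^3M^{2/3}}{n^2M^2}=\frac{CK^3M^{5/3}}n\to0,
$$

which proves (S.4).

**Step 5: Case III.** Here $M=o(\sqrt n)$, so $s_n^2\sim nM$, $A_n=o_p(s_n)$ and $W^2v=o(s_n^2)$. Choose $g$ and $p$ as above, with $pM=o(s_n)$ and $n\beta(g)/p\to0$.

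Under (A), take $g\asymp\epsilon^2\sqrt n$ and $p\asymp\epsilon\sqrt n$, with $\epsilon\to0$ slowly. Under (B), we have $LM=o(s_n)$, and we let $g/L$ and $p/g$ tend to infinity slowly.

Attach to each big block the sum of its $y_i$, and let $\xi$ have this law. Remark 1.1 gives approximate independence. Since $|\xi|\le2pM=o(s_n)$, (S.4) holds. Under (A), the $y_i$ form a fixed sequence with summable covariances, so (S.5) is immediate.

Under (B), let $\gamma(t)=\mathbb Ey_0y_t$, $\chi=\sum_{t\in\mathbb Z}\gamma(t)\ge0$, and

$$
f(r)=\operatorname{Var}(y_1+\dots+y_r)=r\chi-2\sum_{t\ge1}(t\wedge r)\gamma(t).
$$

For $t>2M$ we have $|\gamma(t)|\le CM^2t^{-a}$. Subtract the formula for $f(2M)$, and bound $f(2M)$ by Lemma S.2(i). Uniformly for $2M\le r\le Cp$, this gives

$$
|f(r)-(r-2M)\chi|\le C\Big(M^2+M^{4-a}+M^2\sum_{t>2M}(t\wedge p)t^{-a}\Big)=o(pM).
\tag{S.6}
$$

To check the last equality, note that $LM=o(s_n)$ means $M=o(L^{a-1})$. Since $(a-1)(3-a)\le1$, it follows that $M^{3-a}=o(L)=o(p)$. If $a<2$, the sum over $t$ is $O(p^{2-a})$, and $Mp^{1-a}\to0$. If $a\ge2$, the sum is $O(1+\log(p/M))$, and $M/p\to0$.

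Taking $r=p$ in (S.6) gives

$$
KN\,\mathbb E\xi^2=(1+o(1))n\chi+o(s_n^2),
$$

so $n\chi=O(\omega_n^2)$. The discarded indices form $O(n/p)$ intervals with lengths in $[2M,Cp]$ and total length $o(n)$. By (S.6), the variances of their sums add up to $o(\omega_n^2)$. Distinct intervals are more than $p$ apart, so their covariances add up to at most

$$
CnM^2p^{1-a}\le Cp^2M^2=o(s_n^2).
$$

The same bounds hold when we work within each batch and add over the batches. This proves (S.5).

**Step 6: Conclusion.** We may treat the block variables as i.i.d. copies of $\xi$, independent of $A_n$ in Case II. Lyapunov's theorem, Step 1 and (S.3)–(S.5) give the normal limit.

Put $d_n^2=KN\,\mathbb E\xi^2$. The variable $\sum_r\Xi_r^2$ has mean $d_n^2$ and variance at most $KN\,\mathbb E\xi^4+3d_n^4/K=o(\omega_n^4)$. The variable $K\bar\Xi^2$ has mean $d_n^2/K$. By (S.3), (S.5) and the triangle inequality in $\mathbb R^K$,

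$$
\sum_r(Z_r-\bar Z)^2=d_n^2+o_p(\omega_n^2).
$$

Together with Step 1, this gives $\hat\tau_n^2=\sigma_n^2+o_p(\omega_n^2)$. ∎

### S.3 Construction of the counterexamples

The first lemma ensures nondegeneracy. Its proof uses second differences, as in the decoupling argument of Costello, Tao and Vu (2006).

**Lemma S.3.** *Let $X$ agree with an i.i.d. uniform sequence $X^0$ outside a random set $\mathcal O$. Suppose that $\mathcal O$ and the values of $X$ on it, which lie in $[0,1]$, are jointly independent of $X^0$. Suppose also that $\mathbb P(t\in\mathcal O)\le1/32$ for all $t$. Then, for an absolute constant $c>0$ and all $n$, $M$ and $x$,*

$$
\mathbb P(|S_n-x|\ge cs_n)\ge c .
$$

*Proof.* Condition on $\mathcal O$ and its values, and call the other indices *free*. It suffices to prove the bound separately with $\sqrt{nM}$ and with $M^{3/2}$ in place of $s_n$.

At least $nM/4$ of the pairs in $S_n$ have odd lag. By Markov's inequality, with probability at least $1/2$, at least half of them have two free indices. Resample the odd free coordinates, the even free coordinates, both, or neither, and take the alternating sum of the four values of $S_n$. Only the $h$ terms of free pairs with odd lag survive.

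This alternating sum has second moment at least $nM/6$. Its fourth moment is at most $C(nM)^2$, by (S.1). By the Paley–Zygmund inequality, its absolute value exceeds $c\sqrt{nM}$ with probability at least $c$. The four values of $S_n$ have the same law, so the first bound follows.

For the second bound, with probability at least $1/2$ we have $|\mathcal O\cap[1,2M]|\le M/8$. At least $M/8$ indices $i\le\lceil M/4\rceil$ are then free. For each of them, the first-order term in the conditional Hoeffding decomposition of $S_n$ is $w_i(2X_i-1)+e_i(X_i)$, where $|e_i|\le M/8$. This term is bounded by $2M$ and has standard deviation at least $M/(2\sqrt3)-M/8\ge M/8$.

Resample these coordinates. By orthogonality, the change in $S_n$ has second moment at least $cM^3$. Its second-order part has $L^4$ norm $O(M)$ by (S.1), so its fourth moment is at most $CM^6$. The Paley–Zygmund inequality applies again. ∎

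**Lemma S.4.** *In Example 2.1, fix a finitely dependent $X$, the law of $\kappa$, and $\lambda>0$. Let $\pi=\lambda/n$ and $m=o(\sqrt n)$, and let $n\to\infty$ along a set on which $m(m\wedge M)\ge s_n$. Then*

$$
S_n(\tilde X)=S_n(X)+\Psi\sum_{\text{marks }u\in[1,n]}\kappa_u+o_p(s_n).
$$

*Proof.* Since $s_n\le m^2=o(n)$, we have $M+m=o(n)$. The number of marks in $[1,n]$ is $O_p(1)$. With probability tending to one, no mark is within $M+m$ of $1$ or $n$, and no two marks in $[1,n]$ are within $M+m$ of each other. On this event $A_n$ is unchanged, and the runs are complete and affect disjoint sets of pairs.

Consider one run. Given $\kappa_u$, its pairs of overwritten times contribute $\kappa_u\Psi$ in mean. Changing whether one time is overwritten changes this contribution by at most $2(m\wedge M)$. By the Efron–Stein inequality, its variance is at most $Cm(m\wedge M)^2\le Cm^2M=o(s_n^2)$.

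Now condition on all the randomness of the runs. The remaining change in $D_n$ consists of $O(m)$ sums of the form $\sum_j\pm h(x,X_j)$ or $\sum_j\pm h(X_i,X_j)$, each with at most $2M$ terms. Two terms of such a sum are orthogonal if one of their indices $j$ is beyond the range of dependence from all the other indices involved. Each sum therefore has $L^2$ norm $O(\sqrt M)$. Their total is $O_p(m\sqrt M)=o_p(s_n)$. ∎

*Proof of Theorems 3.1(ii) and 3.2(ii).* Let $X^0$ be i.i.d. uniform. Obtain $X^j$ from $X^{j-1}$ by Example 2.1, with fresh randomness, a variable $\kappa$ of mean zero, $\pi_j=\lambda_j/n_j$, and run length $m_j$.

We specify below an infinite set $\mathcal N$, the constants $\lambda_j$, the law of $\kappa$ at each stage, and a rule for $m$ as a function of $n$. At each stage the rule satisfies $m=o(\sqrt n)$, and $m(m\wedge M)\ge s_n$ for large $n\in\mathcal N$. These relations force $m\to\infty$ and $M\to\infty$ along $\mathcal N$.

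Starting from $n_0=m_0=1$, we can thus take $n_j\in\mathcal N$, with $n_j>n_{j-1}$, so large that

$$
m_j\ge2m_{j-1},\qquad 2\pi_jm_j^2\le2^{-j-4},\qquad \pi_j(n_{j-1}+m_j)\le2^{-j}.
\tag{S.7}
$$

Each coordinate is overwritten finitely often, by the Borel–Cantelli lemma. Hence the $X^j$ converge to a stationary sequence with law $P$, and their finite-dimensional laws converge in total variation. By Lemma 2.1, each $X^j$ has $\theta_k=0$ for all $k$, and

$$
\beta(k)\le\sum_{i:\,m_i>k}2\pi_im_i,\qquad\text{so that}\qquad\sum_{k\ge1}\beta(k)\le\frac1{16}.
\tag{S.8}
$$

Both properties pass to $P$, since $\beta(k)$ is a supremum of total variation distances over finite windows.

A given time is ever overwritten with probability at most $1/32$. By Lemma S.3, all the $X^j$ and their limit are nondegenerate. By (S.7), the first $n_j$ coordinates of the limit differ from those of $X^j$ with probability at most $2^{-j}$. It therefore suffices to study $S_{n_j}(X^j)$.

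The sequence $X^{j-1}$ is finitely dependent. Theorem 3.2(i), with $a=3$ and a suitable $B$, gives $\mathbb P(S_n(X^{j-1})>0)\to1/2$. Since $\Delta$ is bounded and $M\to\infty$, Lemma S.2(i) and (S.8) give

$$
\|S_n(X^{j-1})\|_2\le C_1s_n\quad\text{for all large }n\in\mathcal N,
\tag{S.9}
$$

where $C_1$ is an absolute constant.

**Run lengths.** For Theorem 3.1, choose $\mathcal N$ along which $\rho_n(1)\to\infty$. Take $m=\lceil\epsilon_n\sqrt n\rceil$, where $\epsilon_n\to0$ so slowly that $m(m\wedge M)/s_n\to\infty$ along $\mathcal N$. By (S.8), $P\in\mathcal S$.

For Theorem 3.2, use at stage $j$ the rule

$$
m=\big\lfloor(Bn/(4\lambda_j))^{1/(1+a)}\big\rfloor .
$$

Then $2\pi_jm_j\le\frac B2m_j^{-a}$. Since the $m_j$ at least double, (S.8) gives $P\in\mathcal P(a,B)$. If $\rho_n(a)$ is unbounded, choose $\mathcal N$ along which it tends to infinity. For each fixed $\lambda_j$, we again have $m(m\wedge M)/s_n\to\infty$.

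**The unbounded cases.** In both cases just described, take $\lambda_j=j$. Let $\kappa=-1$ with probability $1/(j^2+1)$, and $\kappa=j^{-2}$ otherwise. As $n\to\infty$, the probability that $[1,n]$ contains a mark, but no mark with $\kappa_u<0$, has a limit of at least $1-e^{-j}-1/j$.

Since $\Psi/s_n\to\infty$, Lemma S.4 and (S.9) allow us to choose $n_j$ so large that

$$
\mathbb P\big(S_{n_j}(X^j)\ge js_{n_j}\big)\ge1-e^{-j}-2/j .
$$

Thus $S_{n_j}/s_{n_j}\to+\infty$ in $P$-probability.

**The remaining case.** Suppose only that $\rho_n(a)\ge\rho_0>0$ on an infinite set $\mathcal N$. Let $\kappa=1/2$ with probability $2/3$, and $\kappa=-1$ otherwise. Take $\lambda_j=\lambda\le1/10$ for all $j$, with $\lambda$ so small that $m(m\wedge M)\ge s_n$ and $\Psi\ge13C_1s_n$ for large $n\in\mathcal N$. This is possible because $m/L\to(B/(4\lambda))^{1/(1+a)}$.

By (S.9), $S_n(X^{j-1})>-\Psi/4$ with probability at least $9/10$. The marks of stage $j$ are independent of $X^{j-1}$. Consider the event that there is no mark in $[1-m,n]$, and the event that $[1,n]$ contains exactly one mark, with $\kappa_u=1/2$. Lemma S.4 gives

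$$
\liminf_{n\in\mathcal N}\mathbb P\big(S_n(X^j)>0\big)\ge e^{-\lambda}\Big(\frac12+\frac23\cdot\frac9{10}\lambda\Big)\ge\frac12+\frac\lambda{10}-\frac{3\lambda^2}5\ge\frac12+\frac\lambda{25}.
$$

Choose each $n_j$ so that the probability is at least $1/2+\lambda/50$. Then $\limsup_nP(S_n>0)>1/2$. ∎
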